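\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\ $\Box$\par\bigskip}

\begin{document}

\title{\Large\bf Termination of Logic Programs for Moded Queries: A Correction and a Short Proof of the Shen--De Schreye Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen and De Schreye characterized non-termination of a general logic program for a moded query by two conditions on the derivations of a single symbolic tree. We give a short, self-contained proof of their theorem under the assumption that no input variable is bound while a negative subgoal is being evaluated. This assumption is strictly weaker than the one made in the journal version of the theorem. The 2005 version makes no such assumption, and we show that in that form it is false in both directions. We then add a case-splitting rule to the tree, after which the same proof gives the characterization for all general logic programs and all moded queries in their language. The proof follows the instantiation of the input arguments along a derivation, and replaces the earlier case analysis of substitution chains by one application of K\"onig's lemma.
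\end{abstract}

\section{Introduction}
\label{intro}

Does a logic program terminate whatever ground terms are supplied as its inputs? A question of this kind is expressed by a {\em moded query} such as $p({\cal I},Y)$, in which ${\cal I}$ ranges over all ground terms. It concerns a possibly infinite forest of derivation trees, one for each input. Shen and De Schreye \cite{SD05} replace the forest by one tree, in which the inputs are represented by {\em input variables}. Their main theorem \cite[Theorem 3.5]{SD05} says that the forest has an infinite derivation exactly when this tree has a derivation that (i) passes through an infinite sequence of loop goals and (ii) does not expand an input variable forever.

Our proof records what has become of the input variables of the query. We call this tuple of terms the {\em pattern}. Take the program
\begin{tabbing}
$\qquad$ \= $P_0:$ $\quad$ \= $p(s(X),Y)\leftarrow p(X,Y).$ \`$C_1$\\
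\> \> $p(0,Y)\leftarrow p(0,s(Y)).$ \`$C_2$
\end{tabbing}
and the query $p({\cal I}_1,{\cal I}_2)$. If $C_1$ is applied forever, the patterns $(s^k(X_k),I_2)$ outgrow every ground input. If $C_1$ is applied twice and then $C_2$ forever, the pattern settles at $(s(s(0)),I_2)$, and each of its ground instances is a non-terminating input. In general, condition (ii) says just that the pattern settles.

Negation requires care. The 2005 paper lets input variables occur in selected negative subgoals. Its journal version, by Shen, De Schreye and Voets \cite[Theorem 4.3]{SDV09}, forbids this. Our results are the following.
\begin{enumerate}
\item We prove the characterization when input variables may occur in a negative subgoal but are not bound during its evaluation (Theorem~\ref{main}). This contains the journal theorem in full.
\item The unrestricted statement of 2005 cannot be proved, since both of its implications have counterexamples (Examples~\ref{cex1} and~\ref{cex2}).
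\item With one more rule in the construction of the tree, the characterization holds with no assumption on negation (Theorem~\ref{general}). Under the assumption of Theorem~\ref{main} the rule is never used.
\end{enumerate}
Only K\"onig's lemma and a textbook property of unification are used without proof.

Section~\ref{prelim} fixes the definitions. Section~\ref{proofsec} contains the short proof. Section~\ref{negation} gives the counterexamples and the correction. Section~\ref{related} compares the proof with earlier work, and Section~\ref{concl} sums up.

\section{Preliminaries}
\label{prelim}

Our terminology is that of \cite{Ll87}. A (general) logic program $P$ consists of finitely many clauses, whose bodies may contain negative literals. Queries are written in the language of $P$. As usual this language has at least one constant, so the Herbrand universe $HU(P)$ is not empty. Most general unifiers (mgus) are idempotent, and clauses are renamed apart from all variables used before. Hence a variable disappears when it is bound, and {\em is bound at most once along a derivation}.

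We use two standard facts. For the first, see \cite[Chapter 2]{Apt97}.
\begin{description}
\item[Unification.] Let $\theta$ be an mgu of a set of equations $E_1$. Then $E_1\cup E_2$ is solvable if and only if $E_2\theta$ is, and if $\sigma$ is an mgu of $E_2\theta$ then $\theta\sigma$ is an mgu of $E_1\cup E_2$. Two mgus of the same set differ by a renaming.
\item[K\"onig's lemma.] An infinite forest with finitely many roots, in which each vertex has finitely many children, has an infinite path.
\end{description}

The {\em generalized SLDNF-tree} \cite{SYYSY03} of a goal $\leftarrow A_0$ is built by always selecting the left-most subgoal. A node $\leftarrow A,R$ with $A$ an atom has a child $\leftarrow (B,R)\theta$ for each clause $H\leftarrow B$ such that $A$ and $H$ unify, $\theta$ being their mgu. A node $\leftarrow\neg A,R$ flounders if $A$ is not ground. Otherwise a {\em negation arc} leads from it to a {\em subsidiary tree} for $\leftarrow A$. That tree is grown by the same rules, depth-first and in clause order, and is stopped at its first success leaf. We call this process, including any nested subsidiary trees, the {\em evaluation} of $\neg A$. If it ends with all branches failed, the node gets the child $\leftarrow R$. In the other cases there is no such child: the node fails if a success leaf was found, flounders if the evaluation ended otherwise, and remains undecided if the evaluation never ends.

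As in \cite{SD05}, the {\em top tree}, which is the part reached without negation arcs, includes all its branches. A {\em derivation} is a path from the root, and may cross negation arcs.

An atom resolved with a clause is an {\em ancestor} of the subgoals contributed by the body of that clause. The root atom $A$ of a subsidiary tree inherits the ancestors of $\neg A$, and the relation is transitive. The {\em symbol string} of an atom lists its symbols from left to right, with one letter ${\cal X}$ standing for all variables. A string $v$ is a {\em projection} of $w$, written $v\sqsubseteq w$, if deleting zero or more letters of $w$ gives $v$. In a derivation, $G'$ is a {\em loop goal} of $G$ if their selected subgoals are atoms $A'$ and $A$ with the same predicate symbol, $A$ is an ancestor of $A'$, and the symbol string of $A$ is a projection of that of $A'$.

\begin{definition}[\cite{SD05}]
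\label{moded}
{\em
Let $Q_0=p({\cal I}_1,\ldots,{\cal I}_m,T_1,\ldots,T_n)$ be a moded query, with input modes ${\cal I}_i$ and terms $T_j$. An {\em input} is a tuple $t\in HU(P)^m$, and $GT_t$ is the generalized SLDNF-tree of $\leftarrow p(t,T_1,\ldots,T_n)$. These trees form the {\em moded-query forest} $MF_{Q_0}$.

The {\em moded tree} $MT_{Q_0}$ is the generalized SLDNF-tree of the goal
\[\leftarrow p(I_1,\ldots,I_m,T_1,\ldots,T_n),\]
where the $I_i$ are distinct new variables, called {\em input variables}. When an input variable is bound to a compound term, the variables of that term become input variables. Mgus are oriented so that no input variable is bound to a non-input variable. In the test for floundering, input variables count as ground.
}
\end{definition}

The two conditions of \cite{SD05} on a derivation $D$ are these.
\begin{enumerate}
\item[(i)] $D$ has goals $G_{g_1},G_{g_2},\ldots$ such that $G_{g_{j+1}}$ is a loop goal of $G_{g_j}$ for all $j\geq1$.
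\item[(ii)] There is no input variable $Y_0$ for which $D$ contains an infinite chain of bindings
\begin{equation}
\label{chain}
Y_0/f_1(\ldots,Y_1,\ldots),\quad Y_1/f_2(\ldots,Y_2,\ldots),\quad Y_2/f_3(\ldots,Y_3,\ldots),\quad\ldots
\end{equation}
Here $f_i(\ldots,Y_i,\ldots)$ denotes a compound term in which $Y_i$ occurs.
\end{enumerate}

\section{Proving the Characterization}
\label{proofsec}

\begin{definition}
{\em
The {\em pattern} of a node $N$ of $MT_{Q_0}$ is $u_N=(I_1,\ldots,I_m)\theta_1\cdots\theta_k$, where $\theta_1,\ldots,\theta_k$ are the substitutions on the path to $N$. The node {\em matches} an input $t$ if $u_N\gamma_N=t$ for some substitution $\gamma_N$ on the variables of $u_N$. A derivation matches $t$ if all its nodes do.
}
\end{definition}

The variables of $u_N$ are the input variables that are still unbound at $N$. Each pattern is an instance of the earlier ones, so the nodes matching $t$ form a subtree containing the root.

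\begin{definition}
{\em
$Q_0$ is {\em safe} for $P$ if no step in a subsidiary tree of $MT_{Q_0}$ binds an input variable.
}
\end{definition}

Every moded query is safe for a program without negation. A query is also safe if all selected negative subgoals are variable-free, as assumed in \cite{SDV09}, because subsidiary trees then contain no input variables.

\begin{lemma}
\label{restrict}
Let $Q_0$ be safe for $P$ and let $t$ be an input. Keep the nodes $N$ of $MT_{Q_0}$ that match $t$, and apply $\gamma_N$ to the goal of each. The result is $GT_t$, up to renaming in each goal.
\end{lemma}

\begin{proof}
The roots agree. Let $N$ match $t$, let $G$ be its goal, and write $u=u_N$ and $\gamma=\gamma_N$. We compare the expansions of $G$ and $G\gamma$.

Let $G$ be $\leftarrow A,R$ with $A$ an atom, and let $H\leftarrow B$ be a renamed clause, which $\gamma$ therefore leaves unchanged. We solve the system
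\[\{\,u=t,\ \ A=H\,\}\]
in both orders. Starting with $u=t$, it is solvable exactly when $A\gamma$ and $H$ have an mgu $\sigma$, and then $\gamma\sigma$ is an mgu of the system. Starting with $A=H$, it is solvable exactly when $A$ and $H$ have an mgu $\theta$ and the new pattern $u\theta$ matches $t$, say by $\gamma'$, and then $\theta\gamma'$ is an mgu of the system. So the clause applies to $G\gamma$ if and only if it gives $N$ a child matching $t$. In that case $(B,R)\gamma\sigma$ and $(B,R)\theta\gamma'$ are variants, as required.

Let $G$ be $\leftarrow\neg A,R$. The atom $A\gamma$ is ground exactly when $A$ has only input variables, so the floundering tests agree. By safety, every node in the evaluation of $\neg A$ has pattern $u$ and thus matches $t$. By the above, applying $\gamma$ at such a node changes neither the applicable clauses nor the floundering test. The depth-first evaluations of $\neg A$ and $\neg A\gamma$ therefore agree step by step, nested evaluations included. In particular, $G$ gets the child $\leftarrow R$, with pattern $u$, if and only if $G\gamma$ gets the child $\leftarrow R\gamma$.
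\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}
\label{settle}
A derivation $D$ in $MT_{Q_0}$ matches some input if and only if it satisfies (ii).
\end{lemma}

\begin{proof}
($\Longrightarrow$) A chain (\ref{chain}) puts each $Y_i$ at depth at least $i$ in some pattern. No input is an instance of patterns of unbounded depth.

($\Longleftarrow$) To each input variable of $D$ other than $I_1,\ldots,I_m$ assign one parent, a variable whose binding to a compound term made it an input variable. This gives a forest with $m$ roots. A variable is bound at most once, so it has finitely many children, and by (ii) there is no infinite path. By K\"onig's lemma, $D$ has finitely many input variables. Hence only finitely many steps bind one, and the pattern is eventually constant. Replace the variables of the final pattern by a constant. The result is an instance of every pattern of $D$.
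\end{proof}

It remains to see that (i) holds automatically. For this we need Higman's lemma \cite{Hi52}, which we prove directly in the form we use.

\begin{lemma}[Higman]
\label{higman}
Every infinite sequence of strings over a finite alphabet has an infinite subsequence that ascends under $\sqsubseteq$.
\end{lemma}

\begin{proof}
We use induction on the number $k$ of letters, the case $k=0$ being trivial. Let $z_1z_2\cdots$ run through the alphabet cyclically, and let $\ell(w)$ be the largest $\ell$ with $z_1\cdots z_\ell\sqsubseteq w$. Any string of length $n$ is a projection of $z_1\cdots z_{kn}$. So if $\ell(w)$ is unbounded on the sequence, each member is a projection of a later one, and we are done.

Otherwise pass to a subsequence on which $\ell(w)$ has a constant value $\ell$. Locating each $z_j$ as early as possible writes each member as $x_0z_1x_1\cdots z_\ell x_\ell$, where $x_j$ lacks the letter $z_{j+1}$. By the induction hypothesis we can thin the sequence so that the blocks $x_0$ ascend, thin it again so that the blocks $x_1$ ascend, and so on up to $x_\ell$. Then the strings ascend.
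\end{proof}

\begin{lemma}
\label{loops}
Every infinite derivation $D$ in $MT_{Q_0}$ satisfies (i).
\end{lemma}

\begin{proof}
A step from a negative subgoal shortens the goal or leads to an atom, so $D$ selects atoms infinitely often. Join each selected atom but the first to its nearest ancestor. The resulting tree is finitely branching, since an atom has at most one child for each body literal of the clause applied to it. K\"onig's lemma gives an infinite sequence of selected atoms, each an ancestor of all later ones. Apply Lemma~\ref{higman} to their symbol strings. Each string contains exactly one predicate symbol, so that symbol is constant along the ascending subsequence.
\end{proof}

\begin{theorem}
\label{main}
Let $P$ be a general logic program and $Q_0$ a moded query that is safe for $P$. Then $MF_{Q_0}$ has an infinite derivation if and only if $MT_{Q_0}$ has an infinite derivation satisfying (i) and (ii).
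\end{theorem}

\begin{proof}
By Lemma~\ref{restrict}, $MF_{Q_0}$ has an infinite derivation if and only if some infinite derivation of $MT_{Q_0}$ matches an input. Matching an input is equivalent to (ii) by Lemma~\ref{settle}, and (i) always holds by Lemma~\ref{loops}.
\end{proof}

\begin{example}
{\em
Take the program with clauses $q(a)$ and $p(X)\leftarrow\neg p(f(X))$, from \cite[Example 3.4]{SD05}, and the query $p({\cal I})$. The selected negative subgoals contain $I$, so the theorem of \cite{SDV09} does not apply. But $I$ is never bound. The query is therefore safe, and the infinite derivation through $p(I),p(f(I)),\ldots$ matches every input.
}
\end{example}

\section{Binding Input Variables under Negation}
\label{negation}

\subsection{Two Counterexamples}

Neither implication of Theorem~\ref{main} survives if safety is simply dropped. In both programs below the Herbrand universe is $\{a,b\}$, the query is $Q_0=p({\cal I})$, and no node flounders in the sense of Definition~\ref{moded}. They therefore refute Theorem 3.5 of \cite{SD05} as it is stated there. They do not affect the journal version.

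\begin{example}
\label{cex1}
{\em
Let $P_1$ be the program
\begin{tabbing}
$\qquad$ \= $p(X)\leftarrow\neg q(X),\,p(X).$\\
\> $q(a).$\\
\> $r(b).$
\end{tabbing}
In $MT_{Q_0}$ the atom $q(I)$ succeeds with $I/a$. So $\neg q(I)$ fails and the tree is finite. However, $\neg q(b)$ succeeds, so $p(b)$ has an infinite derivation in $MF_{Q_0}$.
}
\end{example}

\begin{example}
\label{cex2}
{\em
Let $P_2$ be the program
\begin{tabbing}
$\qquad$ \= $p(X)\leftarrow\neg r(X),\,s(X).$\\
\> $r(X)\leftarrow\neg q(X).$\\
\> $q(a).$\\
\> $s(b)\leftarrow s(b).$
\end{tabbing}
In $MT_{Q_0}$ the atom $q(I)$ succeeds, so $r(I)$ fails and $\neg r(I)$ succeeds. The derivation continues with $s(I),s(b),s(b),\ldots$ and satisfies (i) and (ii). However, both trees of $MF_{Q_0}$ are finite: $p(a)$ fails at $s(a)$, and $p(b)$ fails at $\neg r(b)$.
}
\end{example}

\subsection{A Splitting Rule}

In both examples a negative subgoal is decided before enough is known about the input. The remedy is to distinguish cases first.

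\begin{definition}
{\em
The {\em split tree} $ST_{Q_0}$ is built like $MT_{Q_0}$, with one exception. Suppose that a node $N$ of the top tree, with goal $G$, selects a negative subgoal whose evaluation reaches a step binding an input variable. At the first such step, choose an input variable $Y$ that it binds, and discard the evaluation. Instead, give $N$ one child
\[G\{Y/f(Z_1,\ldots,Z_k)\}\]
for each constant or function symbol $f$ of the language, where $k\geq0$ is the arity of $f$ and the $Z_i$ are distinct new input variables. Such a {\em split step} counts as a binding of $Y$, and leaves the ancestors of all subgoals unchanged.
}
\end{definition}

The variable $Y$ occurs in $u_N$, since no input variable was bound earlier in the evaluation. If $Q_0$ is safe, then $ST_{Q_0}=MT_{Q_0}$.

\begin{theorem}
\label{general}
Let $P$ be any general logic program and $Q_0$ any moded query in its language. Then $MF_{Q_0}$ has an infinite derivation if and only if $ST_{Q_0}$ has an infinite derivation satisfying (i) and (ii).
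\end{theorem}

\begin{proof}
Fix an input $t$. If a node $N$ that is split on $Y$ matches $t$, then exactly one of its children does, namely the one for the outermost symbol of $Y\gamma_N$. After instantiation, $N$ and this child have the same goal. The evaluations that are not discarded bind no input variable, so the proof of Lemma~\ref{restrict} applies at all other nodes.

A split step adds a non-variable symbol to the pattern, and no step removes one. So a derivation matching $t$ has at most as many split steps as $t$ has symbols. It follows that $GT_t$ is obtained from the nodes matching $t$ by instantiating their goals and contracting the split steps, and that infinite derivations stay infinite under this contraction.

Thus $MF_{Q_0}$ has an infinite derivation if and only if some infinite derivation of $ST_{Q_0}$ matches an input. Matching an input is equivalent to (ii), by the proof of Lemma~\ref{settle} without change. Finally, an infinite derivation that matches an input has finitely many split steps, so the proof of Lemma~\ref{loops} shows that it satisfies (i).
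\end{proof}

\begin{example}
{\em
For both $P_1$ and $P_2$, the child of the root is split into the cases $I/a$ and $I/b$. For $P_1$, the case $I/b$ contains the infinite derivation that $MT_{Q_0}$ missed. For $P_2$ both cases are finite, and the spurious derivation is gone.
}
\end{example}

\section{Related Work}
\label{related}

The characterization is due to Shen and De Schreye \cite{SD05}. The only proofs of it known to us are theirs and the essentially identical one in \cite{SDV09}. We keep their division of the problem into lifting, substitution chains and loop goals, as well as their size argument for the easy half of Lemma~\ref{settle}. The simplifications are as follows.

The main step of the earlier proof \cite[Lemma 3.4]{SD05}, \cite[Lemma 4.2]{SDV09} sorts substitution chains into four types. It then grounds each finite chain backwards from its last term, passing through a sequence of intermediate infinite derivations. Lemma~\ref{settle} instead shows that there are finitely many input variables and grounds one tuple. Chains that branch or share variables, and bindings between two input variables, need no separate treatment.

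The earlier proof passes between the tree and the forest by way of {\em moded instances} of derivations, with a lifting theorem for one direction and an observation for the other. Lemma~\ref{restrict} obtains both directions from one system of equations, and moded instances are not needed.

For condition (i), the earlier proof quotes the main theorem of Shen et al.\ \cite{SYYSY03}, of which Lemma~\ref{loops} is a version. That theorem is proved by a procedure for marking nodes, an appeal to Higman's lemma, and a further lemma extracting an infinite ascending sequence. Here K\"onig's lemma replaces the marking, and one induction yields the ascending sequence. The use of Higman's lemma comes from \cite{SYYSY03}. Proving it by induction on the alphabet is classical (compare \cite{Ju69,JP77}), and we claim no novelty for that argument.

Patterns are essentially the heads of the resultants of Lloyd and Shepherdson \cite{LS91}, and the positive case of Lemma~\ref{restrict} is a form of the usual lifting lemma. Closest to our use of them is the work of Voets and De Schreye \cite{VD09,VD11} on programs without negation. They obtain the queries that can follow a finite path by applying its input substitutions to the moded query. They also give a sufficient condition for non-termination based on repeatable paths that bind no input variable. Safety is akin to the familiar idea of admitting a non-ground negative subgoal as long as its variables are not bound (see \cite{Ll87}). Splitting a variable on its outermost symbol is a standard device of symbolic evaluation, used for instance in termination analysis of Haskell \cite{GRSST11}.

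\section{Conclusion}
\label{concl}

For a safe query, the tree of a ground input is the part of the moded tree whose patterns match that input, and an infinite derivation matches some input exactly when its pattern settles. These two facts, together with the presence of loop goals in every infinite derivation, prove the Shen--De Schreye characterization. Without safety it can fail for the original moded tree, but it holds for the split tree by the same argument. We have not studied how splitting affects the accuracy or the cost of the prediction algorithms of \cite{SD05,SDV09}.

\end{document}
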